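# Monotone Minimax Estimators of a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate $\Sigma$ under entropy loss from $S\sim W_p(\Sigma,n)$, $n\ge p\ge2$. Perron's minimax estimator is shown to be concave, and hence monotone, in the Loewner order. We prove that every monotone minimax estimator, equivariant or not, lies between $S/(n+p-1)$ and $S/(n-p+1)$. We then find, up to absolute constants, the largest fraction of the minimax risk that such an estimator can save at a single $\Sigma$. For concave minimax estimators it has order $p/n$, which Perron's estimator attains. For monotone minimax estimators it has order $\sqrt{p/n}$, which a new estimator attains when $n\ge36p$. For $p=2$ we find the scale equivariant monotone minimax estimator of least risk at $\Sigma=I$.

Key words and phrases: concavity, entropy loss, Loewner order, lower bound, minimax, shrinkage.

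## 1. Introduction

Throughout, $S\sim W_p(\Sigma,n)$ with $n\ge p\ge2$, and an estimator is a Borel map of the positive definite cone into itself. Its risk $\mathcal R$ refers to the loss
$$\mathcal L(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p.$$
Put $d_i=(n+p+1-2i)^{-1}$ and $\Delta_k=d_{k+1}-d_k$, and write $S=TT^t$ with $T$ lower triangular. The estimator $\hat\Sigma^M=T\operatorname{diag}(d)T^t$ of James and Stein (1961) is minimax, with constant risk
$$\mathcal R_M=-\sum_i\log d_i-E\log\det(\Sigma^{-1}S).$$
For invertible $G$ let $(G^*\hat\Sigma)(S)=G^{-1}\hat\Sigma(GSG^t)G^{-t}$. This operation preserves minimaxity, and so does averaging. Averages of $G^*\hat\Sigma^M$ were proposed by Eaton (1970) and studied by Takemura (1984).

Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $S$ and $L=\operatorname{diag}(\ell)$. An orthogonally equivariant estimator replaces $\ell_i$ by some $\varphi_i=\ell_i\Psi_i$. Perron (1990) approximated the orthogonal average of $\hat\Sigma^M$ by the estimator $\hat\Sigma^I$ with
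$$\Psi_i^I=d_1+\sum_{k=1}^{p-1}\Delta_k\frac{\operatorname{tr}_k(L_i)}{\operatorname{tr}_k(L)}.\tag{1.1}$$
Here $\operatorname{tr}_k$ is the $k$th elementary symmetric function of the eigenvalues, and $L_i$ is $L$ with $\ell_i$ replaced by zero. He proved that $\hat\Sigma^I$ is minimax, that it has the ordering property $\varphi_1\ge\dots\ge\varphi_p$, and that
$$d_1\le\Psi_1\le\dots\le\Psi_p\le d_p.\tag{1.2}$$
The inner inequalities are his shrinkage property. Substituting $h(\ell_j)$ for $\ell_j$ in (1.1) gives his family $\hat\Sigma^h$.

We ask how large the gain
$$g(\Sigma,\hat\Sigma)=1-\mathcal R(\Sigma,\hat\Sigma)/\mathcal R_M$$
can be for estimators that share the matrix structure of $\hat\Sigma^I$. Call $\hat\Sigma$ *monotone* if $S\le S'$ implies $\hat\Sigma(S)\le\hat\Sigma(S')$ in the Loewner order. In words, data that are more dispersed in every direction never yield a smaller estimated variance. Call $\hat\Sigma$ *concave* if each $u^t\hat\Sigma(S)u$ is concave in $S$. Section 2 shows that Eaton's and Perron's estimators have both properties.

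Section 3 proves a converse to the outer bounds in (1.2): monotonicity and minimaxity alone force
$$d_1S\le\hat\Sigma(S)\le d_pS\quad\text{for every }S.\tag{1.3}$$
The gain of a monotone minimax estimator is therefore at most $3\sqrt{p/n}$ at every $\Sigma$. That of a concave one is at most $5p/n$. Section 4 attains both orders, uniformly in $n$ and $p$, without optimizing the constants. It also shows by example that the gain can tend to one as $p/n\to0$ if monotonicity is dropped. Technical lemmas are collected in section 5.

The closest earlier result that we know is due to Takemura and Sheena (2005). Under regularity conditions, they identify the behaviour of orthogonally equivariant minimax estimators as the eigenvalues become infinitely dispersed. We use their limit, together with the method of Blyth (1951), to obtain a conclusion at every $S$ with no equivariance or smoothness assumption. Minimaxity alone does not imply (1.3), since the improved minimax estimators of Dey and Srinivasan (1985) for $p\ge3$ violate it.

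Below, $\gamma$ denotes positive absolute constants and $\zeta(x)=x-\log x-1$.

## 2. A matrix property of $\hat\Sigma^I$

If $F$ is concave, $H\ge0$ and $0<\epsilon<1$, then
$$F(S+H)\ge(1-\epsilon)F(S)+\epsilon F(S+H/\epsilon).\tag{2.1}$$
Letting $\epsilon\to0$ shows that concave estimators are monotone.

**Theorem 2.1.** The estimator $\hat\Sigma^I$ and all averages of the $G^*\hat\Sigma^M$ are concave.

*Proof.* The variational formula for Schur complements gives
$$u^t\hat\Sigma^M(S)u=d_1u^tSu+\sum_k\Delta_k\min_{w\in\operatorname{span}(e_1,\dots,e_k)}(u+w)^tS(u+w).$$
This is concave in $S$, and concavity survives $G^*$ and averaging.

For $\hat\Sigma^I$ we use a standard argument for hyperbolic polynomials (cf. Gårding 1959). By (1.1),
$$\hat\Sigma^I=d_1S+\sum_k\Delta_kN_k(S),\qquad N_k(S)=(\nabla\log\operatorname{tr}_{p-k})(S^{-1}).$$
For real $u$, the function $f(S)=u^tN_k(S)u$ is real, rational and homogeneous of degree one.

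If $Y$ is complex symmetric with $\operatorname{Im}Y>0$, its eigenvalues lie in the open upper half-plane. The Gauss–Lucas theorem applied to $\det(zI+Y)$ then gives $\operatorname{tr}_{p-k}(Y)\ne0$. Now let $\operatorname{Im}Z>0$ and $Y=-Z^{-1}$, so that $\operatorname{Im}Y>0$. Whenever $\operatorname{Im}s\ge0$,
$$0\ne\operatorname{tr}_{p-k}(Y+suu^t)=\operatorname{tr}_{p-k}(Y)\{1-sf(Z)\}.$$
Hence $\operatorname{Im}f(Z)\ge0$.

For $A>0$ and real symmetric $B$, the real rational function $f(zA+B)$ thus has nonnegative imaginary part on the upper half-plane. It must equal $az+b-\sum_jc_j/(z-z_j)$ with $c_j\ge0$ and $z_j$ real. By homogeneity,
$$f(A+tB)=a+bt-\sum_j\frac{c_jt^2}{1-tz_j},$$
whose second derivative at zero is nonpositive. □

The concavity of $N_1(S)=S-S^2/\operatorname{tr}S$ appears in Chen, Epperly, Tropp and Webber (2025).

## 3. Bounds for monotone minimax estimators

**Theorem 3.1.** Every monotone minimax estimator $F$ satisfies (1.3). For any given $S$ and $u$, each of the resulting bounds on $u^tF(S)u$ is attained by some $G^*\hat\Sigma^M$.

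*Proof.* For the second assertion, choose $G$ with $GSG^t=I$ and $G^{-t}u$ proportional to $e_1$ or $e_p$. The first is proved in three steps.

*Step 1: boundary values of equivariant estimators.* Suppose that $F$ is orthogonally equivariant. Then $F(\operatorname{diag}\ell)=\operatorname{diag}\varphi(\ell)$ on $(0,\infty)^p$, and each $\varphi_i$ is nondecreasing in every coordinate. We claim that, for all $x>0$,
$$\inf_{\ell_2,\dots,\ell_p}\varphi_1(x,\ell_2,\dots,\ell_p)=d_1x,\qquad \sup_{\ell_1,\dots,\ell_{p-1}}\varphi_p(\ell_1,\dots,\ell_{p-1},x)=d_px.\tag{3.1}$$

Fix $j\in\{1,p\}$ and set
$$f_i^\epsilon(x_1,\dots,x_p)=\epsilon^{j-i}\varphi_i(\epsilon^{1-j}x_1,\dots,\epsilon^{p-j}x_p).$$
Choose a sequence $\epsilon\downarrow0$ along which all these monotone functions converge in $[0,\infty]$ at rational points. The upper and lower monotone extensions of each limit differ at only countably many points of any line parallel to $(1,\dots,1)$. So there are functions $f_i$ such that, for almost every $x$, $f_i^\epsilon(x^\epsilon)\to f_i(x)$ whenever $x^\epsilon\to x$. We may take $f_j$ to be the corresponding left side of (3.1), a function of $x_j$ alone.

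Take $\Sigma=\operatorname{diag}(\epsilon^{i-j}\sigma_i)$ with fixed $\sigma_i>0$, and write $S=\Sigma^{1/2}ZZ^t\Sigma^{1/2}$. Here $Z$ is lower triangular with independent entries, $Z_{ii}^2\sim\chi^2_{n-i+1}$, and the entries below the diagonal are standard normal. If $r_i$ are the unit eigenvectors of $S$, the loss is
$$\sum_i\{\Psi_i\,\ell_ir_i^t\Sigma^{-1}r_i-\log\Psi_i-1\}-\log\det(ZZ^t).$$
Put
$$X_i=\sigma_iZ_{ii}^2,\qquad Y_i=d_i(Z_{ii}^2+p-i),\qquad \xi_i(x)=f_i(x)/(d_ix_i).$$
By lemma 5.1, $\Psi_i\to d_i\xi_i(X)$ and $\ell_ir_i^t\Sigma^{-1}r_i\to\sum_{k\ge i}Z_{ki}^2$ almost surely. The loss is nonnegative and has mean at most $\mathcal R_M$. Fatou's lemma therefore shows that $0<\xi_i<\infty$ almost everywhere. After integrating out the off-diagonal entries of $Z$, it also gives
$$\sum_i\rho_i(\sigma)\le0\quad\text{for all }\sigma,\qquad \rho_i(\sigma)=E\{\xi_i(X)Y_i-\log\xi_i(X)-1\}.$$

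The term $\rho_j$ depends only on $\sigma_j$. Hold $\sigma_j$ fixed, and give the other $\sigma_i$ independent priors $\pi_s$ as in lemma 5.2. For $i\ne j$, apply part a) of that lemma conditionally on $(X_k)_{k\ne i}$. The average of $\rho_i$ is then at least $-Cs^2$. Letting $s\to0$ gives $\rho_j(\sigma_j)\le0$ for every $\sigma_j$. By part b), $\xi_j=1$ almost everywhere. Monotonicity extends (3.1) to every $x$.

*Step 2: the upper bound.* Let $F$ be any monotone minimax estimator. Its Haar average $\bar F=\int H^*F\,dH$ over the orthogonal group is finite, because $F(HSH^t)\le F(\ell_1I)$. It is also monotone, minimax and orthogonally equivariant. For $u\ne0$ define the even, lower semicontinuous function
$$\beta_F(u)=\sup\{u^tF(S)u:\ u^tSu<1\}.$$
For $u=se_p$, the matrices $S_t=\operatorname{diag}(t,\dots,t,(1-1/t)s^{-2})$ increase with $t>1$ and eventually exceed any $S$ with $u^tSu<1$. Monotone convergence and (3.1) give
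$$\int\beta_F(Hu)\,dH=\lim_{t\to\infty}u^t\bar F(S_t)u=d_p.$$
Thus $E\beta_F(u)=d_p$ for $u\sim N(0,I)$.

The same holds for each $G^*F$, and $\beta_{G^*F}(u)=\beta_F(G^{-t}u)$. So $E\beta_F(u)=d_p$ under every nonsingular centered normal law. The statistic $uu^t$ is complete for this family, whence $\beta_F=d_p$ almost everywhere. For any $S$, we therefore have $u^tF(S)u\le d_p$ on a dense subset of $\{u^tSu<1\}$. This proves $F(S)\le d_pS$.

*Step 3: the lower bound.* For $v\ne0$, the decreasing limit of $F(vv^t+\epsilon I)$ as $\epsilon\downarrow0$ lies between $0$ and $d_pvv^t$. It therefore equals $\alpha_F(v)vv^t$ for an even measurable function $\alpha_F$. The limit is unchanged if $I$ is replaced by another positive definite matrix, so $\alpha_{G^*F}(v)=\alpha_F(Gv)$.

By (3.1) for $\bar F$, the mean of $\alpha_F$ on every centered sphere is $d_1$. Completeness gives $\alpha_F=d_1$ almost everywhere, as in step 2. Hence $F(S)\ge d_1vv^t$ for almost every $v$ with $vv^t<S$, and by continuity for every $v$ with $vv^t\le S$. Taking $v=Su/(u^tSu)^{1/2}$ yields $u^tF(S)u\ge d_1u^tSu$. □

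**Corollary 3.1.** Every orthogonally and scale equivariant monotone minimax estimator satisfies (1.2).

*Proof.* For $i<j$, let $L'$ be $L$ with $\ell_i$ and $\ell_j$ exchanged. Then $L\le(\ell_i/\ell_j)L'$, so $\varphi_i\le(\ell_i/\ell_j)\varphi_j$. Theorem 3.1 supplies the outer bounds. □

Let $\mathcal R_0=\sum_i(\log n-E\log\chi^2_{n-i+1})$ be the constant risk of $S/n$. The bounds $1/m\le\log m-E\log\chi_m^2\le2/m$ give
$$\frac{p(p+1)}{2n}\le\mathcal R_0,\qquad \mathcal R_M\le\mathcal R_0\le\frac{3p^2}{n}.\tag{3.2}$$
For the last inequality, use $-\int_0^c\log(1-x)\,dx\le c^2$ and $p(n-p+1)\ge n$.

**Theorem 3.2.** Let $F$ be minimax and let $\Sigma$ be arbitrary.

a) If $F$ is monotone, then $g(\Sigma,F)\le\min\{3\sqrt{p/n},\,1-\gamma\}$.

b) If $F$ is concave, then $g(\Sigma,F)\le5p/n$.

*Proof.* Both classes are preserved by $G^*$, so take $\Sigma=I$. Convexity of the loss gives
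$$\mathcal R(I,F)\ge\mathcal R_0+E\operatorname{tr}\{(I-nS^{-1})(F-S/n)\}.\tag{3.3}$$

a) With $B=S^{-1/2}FS^{-1/2}$, the trace equals $\operatorname{tr}\{(S-nI)(B-I/n)\}$. By (1.3), the operator norm of $B-I/n$ is at most $(p-1)/\{n(n-p+1)\}$. Also
$$E\sum_i|\ell_i-n|\le\{pE\operatorname{tr}(S-nI)^2\}^{1/2}=p\sqrt{n(p+1)}.$$
Together with (3.2), this yields
$$\mathcal R(I,F)\ge\Big(1-\frac{2\sqrt{np}}{n-p+1}\Big)\mathcal R_0.$$
The first bound follows when $n>9p$, and it is trivial otherwise.

For the second bound we may now assume $n<36p$. Since $F\ge d_1S$,
$$\mathcal R(I,F)\ge E\sum_i\zeta(\max\{1,d_1\ell_i\}).$$
The right side is positive for each $(n,p)$. If $p\to\infty$ and $p/n\to c\in[1/36,1]$, the empirical law of the $\ell_i/n$ tends to the Marchenko–Pastur law. Its upper endpoint $(1+\sqrt c)^2$ exceeds $\lim1/(nd_1)=1+c$. By Fatou's lemma and a subsequence argument, the right side is at least $\gamma p$ throughout $p\le n<36p$. Finally, $\mathcal R_M\le3p$.

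b) We may assume $n\ge5p$. The map $N=F-d_1S$ is concave, and $0\le N\le(d_p-d_1)S$ by theorem 3.1. It is therefore locally Lipschitz, and it is monotone by (2.1). At a point of differentiability put
$$\Lambda(H)=S^{-1/2}N'(S)[S^{1/2}HS^{1/2}]S^{-1/2}.$$
This linear map on symmetric matrices preserves positive semidefiniteness, and its trace is $\operatorname{div}N$. Concavity and nonnegativity along the ray through $S$ give $N'(S)[S]\le N(S)$. For a standard normal vector $z$, it follows that
$$0\le E_z\{z^t\Lambda(zz^t)z\}=2\operatorname{div}N+\operatorname{tr}\Lambda(I)\le2\operatorname{div}N+\operatorname{tr}(S^{-1}N).$$

Integration by parts against the Wishart density (Stein 1977, Haff 1979) gives
$$E\operatorname{tr}N=(n-p-1)E\operatorname{tr}(S^{-1}N)+2E\operatorname{div}N.$$
This is justified because $\Lambda$ is uniformly bounded and the density vanishes on the boundary. Multiples of $S$ contribute nothing to the expectation in (3.3). Hence
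$$\mathcal R(I,F)\ge\mathcal R_0-p(p+2)(d_p-d_1)\ge\Big(1-\frac{4np}{n^2-p^2}\Big)\mathcal R_0\ge\Big(1-\frac{5p}n\Big)\mathcal R_M.\qquad\square$$

Part a) uses only (1.3). It therefore also covers Perron's entire family $\hat\Sigma^h$, whether or not its members are monotone.

## 4. Estimators attaining the bounds

Write $\partial_i=\ell_i\,\partial/\partial\ell_i$ and
$$\mathcal B(\Psi)=\sum_{i<j}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}(\Psi_i-\Psi_j),\qquad \mathcal A(\Psi)=\mathcal B(\Psi)+2\sum_i\partial_i\Psi_i.$$
Stein's (1977) risk identity, a rearrangement of formula (3.3) of Perron (1990), states that $\mathcal R-\mathcal R_M=E\mathcal D(\Psi)$, where
$$\mathcal D(\Psi)=n\sum_i\Psi_i+\mathcal A(\Psi)-p-\sum_i\log(\Psi_i/d_i).\tag{4.1}$$
We apply it only to factors that are Lipschitz in $\log\ell$ and bounded away from $0$ and $\infty$. For these, the integration by parts has no boundary terms. Statements about derivatives are meant almost everywhere.

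Let $\mathcal K$ be the set of integers in $[p/3,2p/3]$, so that $|\mathcal K|\ge p/4$.

**Theorem 4.1.** For all $n\ge p\ge2$, $g(I,\hat\Sigma^I)\ge\gamma p/n$.

*Proof.* Put $m_{ik}=\operatorname{tr}_k(L_i)/\operatorname{tr}_k(L)$. By Perron's theorem 3.1, this array satisfies the hypotheses of lemma 5.3. The proof of his theorem 3.4 gives $\mathcal D(\Psi^I)\le-\sum_i\log(\Psi_i^I/d_i)$.

Suppose that the $\ell_i$ with $i\in A$ have mutual ratios at most an absolute constant $C$, and that $|A|\ge5p/6$. For distinct $i,j\in A$, comparison of monomials gives $\operatorname{tr}_k(L_i)\le C\operatorname{tr}_k(L_j)$. Since $1-m_{ik}=\ell_i\operatorname{tr}_{k-1}(L_i)/\operatorname{tr}_k(L)$, we obtain
$$m_{ik}\le Cm_{jk},\qquad 1-m_{ik}\le C^2(1-m_{jk}).$$
For $k\in\mathcal K$, the sums of $m_{ik}$ and of $1-m_{ik}$ over $A$ are both at least $p/6$. Thus $m_{ik}(1-m_{ik})\ge1/(36C^3)$ on $A$, and lemma 5.3 gives
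$$\mathcal D(\Psi^I)\le-\gamma p^3/n^2.\tag{4.2}$$

At $\Sigma=I$ we have $E\sum_i\zeta(\ell_i/n)=\mathcal R_0\le3p$. So with probability at least $1/2$, the set $A=\{i:\zeta(\ell_i/n)\le36\}$ has at least $5p/6$ elements. Elsewhere $\mathcal D(\Psi^I)\le0$. Now apply (3.2). □

To reach the larger order we need weights that range over a fixed fraction of $[0,1]$ even when the sample eigenvalues are close together. Assume $n\ge2p$, and put $\eta=\sqrt{p/n}$ and $\theta=10^{-5}$. For $1\le k<p$, define $\tau_k>0$ by
$$m_k(x)=\frac{\tau_k}{\tau_k+x},\qquad\sum_im_k(\ell_i)=p-k.$$
These weights are a familiar approximation to expected random projections (Dereziński, Liang, Liao and Mahoney 2020). We stretch them over the observed spectrum by setting
$$q_k=m_k(\ell_p)-m_k(\ell_1),\qquad y_k(x)=\frac{(1+\eta)m_k(x)-m_k(\ell_1)}{q_k+\eta}.$$

The stretching is switched off when few weights are far from $0$ and $1$. Let $V_k=\sum_im_k(\ell_i)\{1-m_k(\ell_i)\}$. For $k\in\mathcal K$, let $\chi_k$ be the point of $[0,1]$ nearest to $4pV_k/\{k(p-k)\}-1$. For other $k$, let $\chi_k=0$. Define $\hat\Sigma^\dagger=f(S)$, where
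$$f(x)=x\Big[d_1+\sum_k\Delta_k\{(1-\theta\chi_k)m_k(x)+\theta\chi_ky_k(x)\}\Big].\tag{4.3}$$
The coefficients of $f$ depend on $\ell$. The estimator is orthogonally and scale equivariant.

**Theorem 4.2.** For $n\ge2p$, $\hat\Sigma^\dagger$ is monotone and minimax, and has the ordering and shrinkage properties. For $n\ge36p$, $g(I,\hat\Sigma^\dagger)\ge\gamma\sqrt{p/n}$.

*Proof.* Note that $1/(2n^2)\le\Delta_k\le8/n^2$.

*Monotonicity.* For fixed $\ell$ we have $f(x)=c_0x+\sum_kc_kxm_k(x)$, where $c_k\ge0$ and
$$c_0\ge d_1-8\theta p/(n^2\eta)>0.$$
Each $xm_k(x)=\tau_k-\tau_k^2/(\tau_k+x)$ is operator monotone. Hence $f$ is operator monotone and $f(x)/x$ decreases, which gives ordering and shrinkage.

Now fix $x\in[\ell_p,\ell_1]$ and vary $\ell$. In the notation of lemma 5.4, parts b) and c) give
$$\partial_j\{(1-\theta\chi)m+\theta\chi y\}\ge(1-7\theta)vw_j\ge0.$$
Thus $\partial_jf\ge0$ on the spectrum of $S$. The derivative of $\hat\Sigma^\dagger$ in a direction $H\ge0$ is the derivative with $f$ held fixed, plus
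$$\sum_j\ell_j^{-1}(r_j^tHr_j)\,(\partial_jf)(S).$$
Both parts are positive semidefinite. Since $\hat\Sigma^\dagger$ is locally Lipschitz, it is monotone.

*Minimaxity.* Let $\Psi_i^0=d_1+\sum_k\Delta_km_k(\ell_i)$. We have $\sum_i\Psi_i^0=\sum_id_i$ and
$$\sum_k\Delta_kk(p-k)=\sum_{i<j}(d_j-d_i)=n\sum_id_i-p.$$
Lemmas 5.4a) and 5.3 therefore give
$$\mathcal D(\Psi^0)\le-\frac1{8n^2}\sum_kV_k^2.$$

Write $\Psi^\dagger=\Psi^0+\varepsilon$. The weights in (4.3) lie in $[0,1]$ on the spectrum, so $|n-1/\Psi_i^\dagger|\le p-1$. Concavity of the logarithm and lemma 5.4d) yield
$$\begin{aligned}\mathcal D(\Psi^\dagger)-\mathcal D(\Psi^0)&\le(p-1)\sum_i|\varepsilon_i|+\mathcal A(\varepsilon)\\&\le\theta p^2\sum_{k:\chi_k>0}\Delta_k\Big\{2-\frac{\chi_k(1-q_k)}{9(q_k+\eta)}\Big\}.\end{aligned}$$
If $\chi_k>0$, then $V_k\ge p/18$, and so
$$\frac{V_k^2}{8n^2}\ge\frac{p^2}{2592n^2}\ge2\theta p^2\Delta_k.$$
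Consequently
$$\mathcal D(\Psi^\dagger)\le-\frac{\theta p^2}{18n^2}\sum_{k\in\mathcal K}\frac{\chi_k(1-q_k)}{q_k+\eta}\le0.\tag{4.4}$$

*The gain.* Let $\Sigma=I$ and $\eta\le1/6$. All $\sqrt{\ell_i}$ lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Take $t=2\sqrt p$. With probability at least $1/2$, every $k$ then has
$$q_k\le\tfrac14\log(\ell_1/\ell_p)\le\operatorname{artanh}(3\eta)\le4\eta\le\tfrac23.$$
On this event $\chi_k=1$ for $k\in\mathcal K$, and each summand in (4.4) is at least $1/(15\eta)$. Hence $\mathcal R_M-\mathcal R(I,\hat\Sigma^\dagger)\ge\gamma\eta p^2/n$, and (3.2) completes the proof. □

**Corollary 4.1.** For all $n\ge p\ge2$ and every $\Sigma$,
$$\gamma\,\frac pn\le\sup_{F\text{ concave minimax}}g(\Sigma,F)\le5\,\frac pn,$$
$$\gamma\sqrt{\frac pn}\le\sup_{F\text{ monotone minimax}}g(\Sigma,F)\le3\sqrt{\frac pn}.$$

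*Proof.* Reduce to $\Sigma=I$ by means of $G^*$, and combine theorems 2.1, 3.2, 4.1 and 4.2. When $n<36p$, $\hat\Sigma^I$ supplies both lower bounds. □

In dimension two there is an exact answer. Let $\bar\ell=\operatorname{tr}S/p$. The estimator below is the weighted isotonic modification of the rule $\varphi_i=d_i\ell_i$ of Stein (1977) and Dey and Srinivasan (1985).

**Theorem 4.3.** For $p=2$ and $n\ge2$, the estimator with
$$\varphi_1=\max(d_1\ell_1,\bar\ell/n),\qquad\varphi_2=\min(d_2\ell_2,\bar\ell/n)$$
is monotone and minimax. It has the least risk at $\Sigma=I$ among scale equivariant monotone minimax estimators.

*Proof.* Put $s=n(\ell_1-\ell_2)/(\ell_1+\ell_2)$. Then $1/\Psi_1$ and $1/\Psi_2$ equal $n\pm\min(s,1)$.

For $s<1$ the estimator is $\bar\ell I/n$, whose derivative preserves positivity, and
$$\mathcal D=\frac{2n(n-3)}{n^2-s^2}+\frac2n-2+\log\frac{n^2-s^2}{n^2-1}.$$
This is at most $(3-4n)/(n^2-1)$ for $n\ge3$, and at most $-5/3$ for $n=2$.

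For $s>1$ we have $\mathcal D=-2\Delta_1\ell_2/(\ell_1-\ell_2)<0$. In the eigenbasis of $S$, the derivative in the direction $vv^t$ has quadratic form
$$d_1u_1^2v_1^2+d_2u_2^2v_2^2+2\mu u_1v_1u_2v_2,\qquad\mu=\frac{\varphi_1-\varphi_2}{\ell_1-\ell_2}\in[0,d_1],$$
which is nonnegative. The estimator is locally Lipschitz, so it is monotone and minimax.

For a competitor $F$, the matrix $B=S^{-1/2}FS^{-1/2}$ depends only on $S/\bar\ell$, which is independent of $\bar\ell$ at $\Sigma=I$. Up to a constant, its risk is
$$E\{\operatorname{tr}(nBS/\bar\ell)-\log\det B\}.$$
In the eigenbasis of $S$, Hadamard's inequality bounds the integrand below by $\sum_i(nB_{ii}\ell_i/\bar\ell-\log B_{ii})$. Theorem 3.1 confines $B_{ii}$ to $[d_1,d_2]$, and the minimum over that interval is at $B_{ii}=\Psi_i$. □

**Example.** Ordering and shrinkage cannot replace monotonicity in theorem 3.2. Let $p\to\infty$ with $c=p/n\to0$ and $n\le p^2$. Put
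$$z_i=\ell_i/\bar\ell-1,\qquad U=\max\Big\{\frac{\sum_iz_i^2}{pc},\ \frac{\max_iz_i^2}{9c}\Big\},$$
and let $t$ be the point of $[0,1]$ nearest to $6-4U$. The estimator $(1-t)\hat\Sigma^I+t\bar\ell I/n$ has the ordering and shrinkage properties. It equals $\hat\Sigma^I$ when $U\ge3/2$.

On $\{U\le3/2\}$, Taylor expansion of (4.1) for $\Psi_i^s=\bar\ell/(n\ell_i)$ gives, uniformly,
$$\mathcal D(\Psi^s)=-pc+\tfrac12\sum_iz_i^2+o(pc)\le-pc/5$$
for large $p$. On the same set (4.2) holds, $|\Psi_i^s-\Psi_i^I|=O(\sqrt c/n)$, and $\sum_i|\partial_it|=O(c^{-1/2})$. By convexity, the combination has $\mathcal D\le-\gamma p^3/n^2+O(1/n)$ there. It is therefore minimax for large $p$.

At $\Sigma=I$, Chebyshev's inequality gives $\sum_iz_i^2/(pc)\to1$ in probability. With the singular value bound above, this yields $P(t=1)\to1$ and $\mathcal L(I,\hat\Sigma^I)/(pc/2)\to1$ in probability. Also
$$\mathcal R(I,\hat\Sigma^I)\le\mathcal R_M\le\mathcal R_0\sim pc/2.$$
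Fatou's lemma now shows that $\mathcal R_M\sim pc/2$ and $E\{(1-t)\mathcal L(I,\hat\Sigma^I)\}=o(pc)$. The risk of $\bar\ell I/n$ at $I$ is at most $2/n$. By convexity of the loss, the gain of the combination at $I$ tends to one.

## 5. Appendix

The first lemma is a pathwise form of the limit in Takemura and Sheena (2005).

**Lemma 5.1.** Let $Z$ be a fixed invertible lower triangular matrix, $\Sigma=\operatorname{diag}(\lambda)$ and $S=\Sigma^{1/2}ZZ^t\Sigma^{1/2}$. If $\lambda_{i+1}/\lambda_i\to0$ for all $i$, then
$$\ell_i/\lambda_i\to Z_{ii}^2,\qquad\ell_ir_i^t\Sigma^{-1}r_i\to\sum_{k\ge i}Z_{ki}^2.$$

*Proof.* The matrix $Z^t\Sigma Z$ also has eigenvalues $\ell_i$, with unit eigenvectors $\omega_i$, say. Its $k$th exterior power divided by $\lambda_1\cdots\lambda_k$ tends to $\prod_{i\le k}Z_{ii}^2$ times the projection on $e_1\wedge\dots\wedge e_k$. This gives the first limit and, up to sign, $\omega_i\to e_i$. Since $r_i=\ell_i^{-1/2}\Sigma^{1/2}Z\omega_i$, the second quantity equals $|Z\omega_i|^2$. □

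**Lemma 5.2.** Let $U\sim\chi_m^2$ with $m\ge1$, $X=\sigma U$ and $Y=(U+k)/(m+k)$ with $k\ge0$. For positive measurable $\xi$ put $\rho(\sigma)=E\{\xi(X)Y-\log\xi(X)-1\}$. Under $\pi_s$, $0<s\le1/4$, let $\log\sigma$ have density $se^{-s|t|}/2$.

a) $\int\rho\,d\pi_s\ge-Cs^2$, where $C$ depends only on $m$ and $k$.

b) If $\rho\le0$ everywhere, then $\xi=1$ almost everywhere.

*Proof.* We follow Blyth's method. The posterior law of $U$ given $X=x$ is $\chi_m^2$ reweighted by
$$w=\exp\{s|\log x|-s|\log x-\log U|\},$$
and $|\log w|\le s|\log U|$. Hence $A(x)=E(Y\mid X=x)=1+O(s)$ uniformly in $x$. Since $EA(X)=1$,
$$\int\rho\,d\pi_s=E\zeta(\xi(X)A(X))-E\zeta(A(X)).$$
The last term is $O(s^2)$, which proves a).

In case b), $E\zeta(\xi(X)A(X))\le Cs^2$. The marginal density of $\log X$, divided by $s$, tends pointwise to $1/2$. Fatou's lemma gives $\int\zeta(\xi(e^t))\,dt=0$. □

**Lemma 5.3.** Let $m_{ik}\in[0,1]$, $1\le k<p$, be nonincreasing in $k$, with $\sum_im_{ik}=p-k$. Put $\Psi_i=d_1+\sum_k\Delta_km_{ik}$ and $V_k=\sum_im_{ik}(1-m_{ik})$. Then
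$$\sum_i\log(\Psi_i/d_i)\ge\frac1{8n^2}\sum_kV_k^2.$$

*Proof.* Let $K_i\in\{1,\dots,p\}$ satisfy $P(K_i>k)=m_{ik}$. Then $\Psi_i=Ed_{K_i}$ and $\sum_iP(K_i=k)=1$. If $D,D'$ are independent copies of $d_{K_i}$, Jensen's inequality and $1/d_k\le2n$ give
$$\log ED-E\log D\ge E\log\frac{D+D'}{2\sqrt{DD'}}\ge\frac12E\Big(\frac{D-D'}{D+D'}\Big)^2\ge\frac{\operatorname{Var}K_i}{4n^2}.$$
The left sides sum to $\sum_i\log(\Psi_i/d_i)$.

For $l\ge k$ we have $\sum_im_{il}(1-m_{ik})\ge(V_k-l+k)_+$. Since $V_k\le p-k$,
$$\sum_i\operatorname{Var}K_i\ge\sum_k\sum_{l=k}^{p-1}\sum_im_{il}(1-m_{ik})\ge\frac12\sum_kV_k^2.\qquad\square$$

For the last lemma, fix $k$ in the construction of $\hat\Sigma^\dagger$ and omit it as a subscript. Put $v=m(1-m)$ and $Q=q+\eta$. A subscript $i$ on $m$, $v$ or $y$ now means evaluation at $\ell_i$, and $w_i=v_i/V$. Differentiating the equation for $\tau$ gives $\partial_j\log\tau=w_j$. Hence $\partial_jm=vw_j$ when $x$ is held fixed.

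**Lemma 5.4.** Let $x\in[\ell_p,\ell_1]$ be held fixed in differentiation. In c) and d), let $k\in\mathcal K$.

a) $\mathcal B(m)=V-k(p-k)$ and $\mathcal A(m)\le-k(p-k)$.

b) $0\le y\le1$, $|y-m|\le v/Q$ and $\partial_jy\ge0$. The total derivative $\partial_iy_i$ is at most $w_i$.

c) If $\chi>0$, then $V\ge p/18$. If $q\le2/3$, then $\chi=1$. Moreover $|(y-m)\partial_j\chi|\le6vw_j$.

d) $\mathcal A(\chi(y-m))\le3p\,1_{\{\chi>0\}}-\chi(1-q)p^2/(9Q)$.

*Proof.* a) We have $(\ell_im_i-\ell_jm_j)/(\ell_i-\ell_j)=m_im_j$, so
$$\mathcal B(m)=\sum_{i\ne j}m_im_j-(p-1)\sum_im_i=V-k(p-k).$$
Also $\sum_i\partial_im_i=-V+\sum_iv_iw_i$. The periodic extension of $t(1-t)$ from $[0,1]$ is even and subadditive, and $\sum_im_i$ is an integer. Thus $v_i\le\sum_{j\ne i}v_j$, that is, $w_i\le1/2$. It follows that $2\sum_i\partial_im_i\le-V$.

b) Put $a=m_1$ and $b=m_p$, so that $a\le m\le b$. By continuity we may assume $q>0$. Then $y$ is the average of $y_0=(m-a)/q$ and $m$ with weights $q/Q$ and $\eta/Q$, so $y\in[0,1]$. Next,
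$$Q(y-m)=(1-b)m-a(1-m)$$
is a difference of two numbers in $[0,v]$. Differentiation gives
$$Q\,\partial_jy=w_j\Theta+1_{\{j=1\}}(1-y)v_1+1_{\{j=p\}}yv_p,$$
where $\Theta=(1+\eta)v-(1-y)v_1-yv_p$.

Concavity of $t(1-t)$ and the inequalities $a\le m\le b$ give, respectively,
$$(1-y_0)v_1+y_0v_p\le v,\qquad(1-m)v_1+mv_p\le(1+q)v.$$
Averaging yields $(1-y)v_1+yv_p\le(1+\eta q/Q)v$. Thus $\Theta\ge0$ and $\partial_jy\ge0$.

Since $t(1-t)$ is 1-Lipschitz on $[0,1]$, we also have $\Theta\le\eta+q=Q$. The total derivative $\partial_iy_i$ contains the further term $-(1+\eta)v_i/Q$, which absorbs the indicator terms. Hence $\partial_iy_i\le w_i$.

c) Let $V^*=k(p-k)/p\ge2p/9$. If $\chi>0$, then $V>V^*/4\ge p/18$. Further,
$$V^*-V=\sum_i\{m_i-(p-k)/p\}^2\le pq^2/4.$$
So $q\le2/3$ implies $V\ge V^*/2$, that is, $\chi=1$.

Direct differentiation gives $|\partial_jV|\le2v_j$. Where $0<\chi<1$, we therefore have $|\partial_j\chi|\le8v_j/V^*\le4w_j$. There $q>2/3$, so $|y-m|\le3v/2$ by b). Elsewhere $\partial_j\chi=0$ almost everywhere.

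d) As a function of $m$, $y-m$ is affine with slope $(1-q)/Q$. Since $V\le V^*\le k(p-k)/2$, part a) gives $\mathcal B(y-m)\le-(1-q)p^2/(9Q)$. By b) and c),
$$\sum_i\partial_i\{\chi(y_i-m_i)\}\le1+V+6\sum_iv_iw_i\le\frac52+\frac p4\le\frac{3p}2.$$
The left side vanishes almost everywhere on $\{\chi=0\}$. □
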